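# TETRAVEX needs only $\Theta(\sqrt n)$ labels to have a unique solution

Claude

*Autonomous unpublished manuscript*

A TETRAVEX puzzle consists of $n^2$ square tiles with a label on each side. The player must fill an $n$ by $n$ board with them, without rotating any, so that touching sides carry the same label. Takenaga and Walsh proved that deciding whether this can be done is NP-complete [TW06]. They asked how to generate puzzles with unique solutions and, separately, whether hardness survives with few labels. We consider a question lying between these two: how few labels can a puzzle with a unique solution have? As in [BFM16], exchanging two identical tiles counts as a second solution, since otherwise one label would do. The tiles must therefore be distinct, which requires $\sqrt n$ labels. We prove that $(8+o(1))\sqrt n$ labels suffice. A puzzle can thus contain a constant fraction of all the tiles that can be written with its labels and still fit together in only one way.

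Earlier work on this kind of uniqueness concerns random puzzles. Mossel and Ross proposed labelling the edges of the board at random and then cutting it up [MR15]. With $k$ labels, the probability of a unique solution tends to 0 if $k/n\to0$ [BFM16, NPS16], and to 1 if $k/n\to\infty$ [BBN17, Mar19]. Labelling edges by their coordinates also takes about $n$ labels, and we know of no earlier construction with $o(n)$. We show in addition that the answer is $\Theta(\sqrt n)$ in every dimension from two upwards, and that TETRAVEX stays NP-complete with distinct tiles and $9\sqrt n$ labels. Finally, if the rim of the board is labelled, then $n^{1/2+o(1)}$ labels force a unique tiling, made of $n^2$ distinct tiles, even when the player has unlimited copies of every tile.

**Theorem 1.** *Let $n\ge2$, and let $p$ be the least odd prime with $p(p-1)\ge n$. There is an explicit $n$ by $n$ TETRAVEX puzzle with a unique solution and fewer than $8p=(8+o(1))\sqrt n$ labels. No $n$ by $n$ puzzle with fewer than $\sqrt n$ labels has a unique solution.*

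**Proof:** There are $k^4$ different tiles on $k$ labels, so a unique solution requires $k^4\ge n^2$. The estimate $p=(1+o(1))\sqrt n$ follows from the prime number theorem.

The construction has three components: a counter, a labelling of the board, and a weight for each tile. The counter makes the tiles distinct. The labelling obeys a linear rule wherever four tiles meet. The weights add up to a sum of squares which measures how badly this rule fails. Since rearranging the tiles cannot change their total weight, every solution must obey the rule, and this will determine the solution.

We describe the counter for any odd prime $p$ and any list of $r$ distinct *slopes* from $\{1,\dots,p-1\}$, as we need this freedom later. Cut the positive integers into consecutive runs of length $2p$. Give the runs the slopes in turn, restarting the list whenever it ends. Let $j(x)$ be the slope of the run containing $x$, and define the integer $f(x)$ by
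$$f(x)\equiv x\,j(x)\pmod p,\qquad |f(x)|\le (p-1)/2 .$$
Both $j$ and $f$ have period $m=2pr$. If $j(x+1)\ne j(x)$ then $p$ divides $x$. Hence, for all $x\geq 1$,
$$f(x+1)-f(x)\equiv j(x+1)\pmod p. \tag{1}$$
We can read $x$ modulo $m$ from $j(x)$, $f(x)\bmod p$ and the parity of $x$. The slope identifies the run, the quotient $f(x)/j(x)$ gives $x$ modulo $p$, and the parity then gives the place within the run. By (1), we can also read $x$ modulo $m$ from its parity together with $f(x)$ and either $f(x-1)$ or $f(x+1)$.

We require one thing of the slopes:
$$\text{for } 1\le x<n,\text{ the residue of } j(x)+j(x+1) \text{ modulo } p \text{ determines } j(x) \text{ and } j(x+1). \tag{2}$$
For the present theorem we take $p$ as in the statement and the slopes $1,2,\dots,(p-1)/2$. Then $m=p(p-1)\ge n$, so the list does not restart on the board. Every sum in (2) is less than $p$ and has the form $j+j$ or $j+(j+1)$. Thus (2) holds.

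Next we label the board. Number the cells $(x,y)$ for $1\le x,y\le n$, with $x$ increasing to the right and $y$ increasing upwards. The edges on the four sides of the rim get the labels *top*, *right*, *bottom* and *left*, as in [TW06]. Edges and vertices not on the rim are called *inner*. The label of an inner edge is a pair, consisting of an integer *value* and a *sign*. The edge between $(x,y)$ and $(x,y+1)$ has sign $(-1)^y$ and value
$$h(x,y)=f(x)+(-1)^{xy}f(y)+(-1)^{x(y+1)}f(y+1).$$
The edge between $(x,y)$ and $(x+1,y)$ has sign $(-1)^x$ and value
$$v(x,y)=f(x)+(-1)^yf(x+1)+2(-1)^{xy}f(y).$$
Every value has absolute value at most $2(p-1)$, so there are at most $2(4p-3)+4<8p$ labels. We cut the board into tiles, and call their original arrangement the *intended* solution. For example, these are the values when $n=p=3$, with squares marking cells and dots marking inner vertices:
$$\begin{array}{ccccc}
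\square&2&\square&-1&\square\\
0&\cdot&-2&\cdot&-1\\
\square&-2&\square&-3&\square\\
-1&\cdot&-1&\cdot&-2\\
\square&0&\square&1&\square
\end{array}$$

We name the values on a tile, and the values around an inner vertex, as follows:
$$\boxed{\begin{array}{ccc}&N&\\W&&E\\&S&\end{array}}\qquad\qquad\begin{array}{ccc}&U&\\L&\cdot&R\\&D&\end{array}$$
Let $\sigma$ be the sign on the edge with value $R$. The vertex obeys the *corner rule* if
$$D=L+\sigma R\qquad\text{and}\qquad U=L-\sigma R.$$
The intended solution obeys this rule everywhere. To see this, put $\sigma=(-1)^y$. Replacing $x$ by $x+1$ in $h(x,y)$ multiplies its second term by $\sigma$ and its third term by $-\sigma$. Therefore
$$h(x,y)+\sigma h(x+1,y)=v(x,y),\qquad h(x,y)-\sigma h(x+1,y)=v(x,y+1).$$

We now prove three facts, which hold for any counter satisfying (2).

**(A)** *The tile made for cell $(x,y)$ determines $x$ and $y$ modulo $m$.*

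Every tile has at least one inner horizontal side and one inner vertical side. Take one of each. Their signs give the parities of $x$ and $y$. Moreover, once either coordinate is known modulo $m$, these two sides give the other. If $y$ is known, the horizontal side gives $f(x)$, and the vertical side then gives $f(x-1)$ or $f(x+1)$. If $x$ is known, the vertical side gives $f(y)$, and the horizontal side then gives $f(y-1)$ or $f(y+1)$. This settles the tiles with a rim label, since such a label tells us one coordinate.

For any other tile, we know $\sigma=(-1)^y$, $\tau=(-1)^x$ and $\varepsilon=(-1)^{xy}$. Its values are
$$\begin{aligned}
N&=f(x)+\varepsilon f(y)+\varepsilon\tau f(y+1), & E&=f(x)+\sigma f(x+1)+2\varepsilon f(y),\\
S&=f(x)+\varepsilon f(y)+\varepsilon\tau f(y-1), & W&=f(x-1)+\sigma f(x)+2\varepsilon\sigma f(y).
\end{aligned}$$
Working modulo $p$ and using (1), we get
$$\sigma E-W\equiv j(x)+j(x+1),\qquad \varepsilon\tau(N-S)\equiv j(y)+j(y+1).$$
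By (2), these give all four slopes. Using (1) again,
$$\begin{aligned}
E-\sigma j(x+1)&\equiv(1+\sigma)f(x)+2\varepsilon f(y),\\
N-\varepsilon\tau j(y+1)&\equiv f(x)+\varepsilon(1+\tau)f(y).
\end{aligned}$$
This system has determinant $\varepsilon((1+\sigma)(1+\tau)-2)=\pm2$. As $p$ is odd, it gives $f(x)$ and $f(y)$ modulo $p$. We can now read both coordinates from the counter, which proves (A).

A *framed tiling* is a filling of the board by copies of our tiles, repeats allowed, in which touching sides match and the rim carries its intended labels. A rim label cannot appear on an inner edge of such a tiling, because no tile has that label on the opposite side. Give each tile the *weight*
$$(N-E)^2+(S-E)^2+N(N-2\sigma_NW)+S(S+2\sigma_SW),$$
where $\sigma_N$ and $\sigma_S$ are the signs on its top and bottom. There is one term for each corner of the tile. We omit any term involving a side with a rim label.

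**(B)** *The total weight of a framed tiling is nonnegative. It is zero if and only if every inner vertex obeys the corner rule.*

The terms that we kept belong exactly to the corners placed at inner vertices. At such a vertex, the lower left, upper left, lower right and upper right tiles contribute, in that order, the four terms on the left of the identity
$$(L-D)^2+(L-U)^2+R(R-2\sigma D)+R(R+2\sigma U)=(D-L-\sigma R)^2+(U-L+\sigma R)^2. \tag{3}$$
Summing over the inner vertices proves (B). Note that no tile sees both $L$ and $R$. The rule was chosen so that the product $LR$ cancels between the two squares. Up to scaling, this is the cancellation in the usual sum of squares proof of Tsirelson's inequality [Tsi80].

**(C)** *A framed tiling that obeys the corner rule everywhere has the intended label on every edge.*

The tiles in the bottom row were made for that row, so their top signs are $-1$. Signs alternate as we go up a column. All horizontal edges therefore have their intended signs, and the same argument applies to vertical edges.

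Call a cell *correct* if its four labels are the intended ones. The corner rule determines $R$ and $U$ from $L$, $D$ and $\sigma$. So if $(x,y)$ is correct and $x,y<n$, then the top of $(x+1,y)$ and the right side of $(x,y+1)$ have their intended labels.

Cell $(1,1)$ is correct, since only one tile is labelled both *left* and *bottom*. Suppose that $(x,1)$ is correct and $x<n$. The tile at $(x+1,1)$ then has the intended left and top labels, and it was made for some cell $(x',1)$. By the first paragraph of the proof of (A), $x'\equiv x+1\pmod m$. Its right label is therefore also the intended one: by periodicity if $x+1<n$, and because the tiling is framed if $x+1=n$. Hence the bottom row is correct. The same argument, using the bottom and right labels of the tile at $(1,y+1)$, shows that the left column is correct. Finally, a cell $(x,y)$ with $x,y\ge2$ is correct whenever $(x-1,y)$ and $(x,y-1)$ are. Induction on $x+y$ proves (C).

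Now take any solution of the puzzle. The $n$ tiles labelled *top* can only go in the top row, so they fill it. The other three sides are similar, and thus the solution is a framed tiling. It uses the same tiles as the intended solution, so its total weight is zero. By (B) and (C), every edge has its intended label. Since $m\ge n$, the tiles are distinct by (A). Every tile is therefore in its intended cell. $\Box$

In $d$ dimensions, a puzzle has $n^d$ cubes, each with $2d$ labelled faces. The same order of growth holds, with a constant that does not depend on $d$.

**Theorem 2.** *There is a constant $C$ such that, for all $d\ge2$ and $n\ge2$, the least number of labels in a $d$-dimensional puzzle of side $n$ with a unique solution lies between $\sqrt n$ and $C\sqrt n$.*

**Proof:** Distinct cubes require $k^{2d}\ge n^d$, which is the lower bound. For the upper bound we may assume $d\ge3$. We combine planar puzzles whose counters have periods of order $\sqrt n$.

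Let $t=\lceil n^{1/4}\rceil$. By Bertrand's postulate, there are primes $q_0,\dots,q_5$ with $2^it<q_i\le2^{i+1}t$. For $a=0,1,2$, construct an $n$ by $n$ puzzle as above with $r=q_a$, $p=q_{a+3}$ and the slopes
$$1,\ 2,\ \dots,\ r-1,\ 2r.$$
Here $r\ge3$ and $p>4r$. The sums in (2) that avoid the last slope are at most $2r-2$, and determine their terms as before. The other three are $2r+1<3r-1<4r$. Hence (2) holds, and so do (A), (B) and (C). Each of these three puzzles has fewer than $512t$ labels. Any two of their periods $2q_aq_{a+3}$ have least common multiple greater than $t^4\ge n$.

Number the axes cyclically modulo $d$. Choose $P_1,\dots,P_d$ from the three puzzles so that $P_i\ne P_{i-1}$ for every $i$. This is possible because a cycle is 3-colourable. The $i$th *shadow* of the cube made for $(x_1,\dots,x_d)$ is the tile of $P_i$ made for $(x_i,x_{i+1})$. Along axis $i$, label the lower face of this cube with the pair
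$$(\text{left label of shadow } i,\ \text{bottom label of shadow } i-1),$$
and the upper face with the pair
$$(\text{right label of shadow } i,\ \text{top label of shadow } i-1).$$
Neighbouring cubes match in the intended arrangement. The labels of all three planar puzzles come from one set of size less than $512t$, so we use fewer than $(512t)^2=O(\sqrt n)$ labels.

The faces of a cube display all its shadows. By (A), shadows $i-1$ and $i$ give $x_i$ modulo two different periods, and hence give $x_i$ itself. The shadows of a cube thus identify the cell it was made for.

Consider any solution, and fix $i$. Exactly $n^{d-1}$ cubes have (*right*, *top*) on their upper face along axis $i$. No cube has this label on the opposite face, so these cubes fill that side of the board. The same holds for (*left*, *bottom*), and for every axis. Therefore, in each planar slice parallel to axes $i$ and $i+1$, the $i$th shadows form a framed tiling for $P_i$.

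The weights of these slices are nonnegative by (B). Their sum is the total weight of all the $i$th shadows, which is zero because it is zero in the intended arrangement. So every slice has weight zero, and has its intended labels by (B) and (C). As this holds for all $i$, every cube is in its intended cell. $\Box$

The puzzles of Theorem 1 are easy for a player who knows the corner rule. We can, however, hide a hard problem inside them. For the complexity of finding a second solution when tiles may rotate and labels are unrestricted, see [BCC+20].

**Theorem 3.** *For $n$ by $n$ puzzles with distinct tiles and at most $9\sqrt n$ labels, it is NP-complete to decide whether there is a solution. It is also NP-complete to decide, given one solution, whether there is another.*

**Proof:** Both problems are in NP. Deciding whether a partial Latin square has a completion is NP-complete [Col84], and so is deciding whether it has a second completion when one is given [CCS84]. It suffices to turn a partial Latin square of order $q$ into a puzzle, in polynomial time, with an efficiently computable bijection between completions and solutions.

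Let $s=3q+1$. Choose a prime $p$ with $4s^2\le p\le8s^2$, and take the puzzle of Theorem 1 for $n=p(p-1)$. We alter only the $s$ by $s$ block in its top right corner, keeping the labels on the boundary of the block. Number the cells of the block from $(1,1)$ to $(s,s)$. For each empty entry of the Latin square, in row $a$ and column $b$ say, remove the tiles at $(3b-1,3a)$ and $(3b,3a)$. This leaves a *hole* two cells wide. The remaining cells of the block form a connected *wall*, which surrounds every hole and includes the top right cell.

Give each edge between two wall cells its own new label. For the hole of entry $(a,b)$, put a new label $\alpha_a$ on the three wall sides facing its left half, and a new label $\beta_b$ on the three facing its right half. Then add *loose* tiles of the forms
$$\boxed{\begin{array}{ccc}&\alpha_a&\\ \alpha_a&&\gamma_c\\&\alpha_a&\end{array}}\qquad\text{and}\qquad\boxed{\begin{array}{ccc}&\beta_b&\\ \gamma_c&&\beta_b\\&\beta_b&\end{array}}$$
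where the labels $\gamma_c$ are also new. There is one of the first form for each symbol $c$ missing from row $a$, and one of the second for each symbol $c$ missing from column $b$. We have added as many tiles as we removed, and all tiles are distinct. There are fewer than $2s^2+3q\le p-9$ new labels. The total is thus less than $9(p-1)<9\sqrt n$.

In any solution, the tile labelled both *top* and *right* is in the top right cell. The new labels between wall cells then force the whole wall into place. Of the remaining tiles, only loose ones fit in the holes, so all the loose tiles are used there. The hole of entry $(a,b)$ takes a tile for row $a$ and a tile for column $b$ with a common symbol $c$. Fillings of the holes therefore correspond exactly to completions of the Latin square.

The other tiles fill the board outside the block. Restoring the original block would give a solution of the puzzle of Theorem 1, so they are all in their intended cells. Each completion thus gives exactly one solution, and there are no other solutions. $\Box$

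So far we have relied on the player using every tile exactly once. With slightly more labels, the tiles can check the corner rule themselves. The method is adapted from Behrend's use of digits and spheres to avoid arithmetic progressions [Beh46].

**Theorem 4.** *For every $n\ge2$ there are $n^2$ distinct tiles, on $\sqrt n\,2^{O(\sqrt{\log n})}$ labels, with the following property. Given unlimited copies of each, there is exactly one way to tile the $n$ by $n$ board whose four sides are labelled top, right, bottom and left. This tiling uses each tile once.*

**Proof:** Start from the puzzle of Theorem 1. Let $B=2^{\lceil\sqrt{\log_2 n}\,\rceil}$, and let $\ell$ be least with $B^\ell\ge p$. Then $\ell=O(\sqrt{\log n})$. Let $F(x)$ be the vector of the $\ell$ digits of $|f(x)|$ in base $B$, negated if $f(x)<0$. The linear map $\lambda(z)=\sum_{i=0}^{\ell-1}z_iB^i$ sends $F(x)$ to $f(x)$.

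Replace $f$ by $F$ in the definitions of $h$ and $v$. The values are now vectors whose entries have absolute value less than $4B$. There are at most $(8B)^\ell\le8^\ell Bp$ of them. The intended solution still obeys the corner rule, and (3) still holds if products are read as inner products.

The *record* of an inner vertex of the intended solution is the list of the four terms on the left of (3). These are integers of size $O(\ell B^2)$ which sum to zero. Append to the label of each inner edge the records of its two ends, in order, using a blank for an end on the rim. The number of labels is now
$$8^\ell Bp\cdot O(\ell B^2)^8=\sqrt n\,2^{O(\sqrt{\log n})}.$$

Consider an inner vertex in any framed tiling by the new tiles. Each of the four tiles around it shows one record for that corner, on both of its sides which meet there. Since touching sides match, all four tiles show the same record. Each tile's term in (3) is the corresponding entry of this record. The four terms therefore sum to zero, and the vertex obeys the corner rule.

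Now erase the records and apply $\lambda$ to the values. This maps the new tiles bijectively onto those of Theorem 1, and gives a framed tiling which obeys the corner rule everywhere. By (C), it is the intended one. $\Box$

We close with some variations. Theorem 2 does not extend to one dimension. If a label occurs on three of the $n+1$ edges of a solved row, we can exchange the two stretches of tiles between them. At least $(n+1)/2$ labels are therefore needed.

The bound $O(\sqrt n)$ does survive the circular boundary condition of [TW06], with uniqueness now meaning up to translation. Identify *top* with *bottom* and *left* with *right*. Then add a mark to the vertical edges of the first row and to the horizontal edges of the first column. In any solution the marked tiles form one row and one column. Cutting below this row and to the left of this column gives a solution of the original puzzle.

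The bound also holds for jigsaws whose pieces may be rotated but not turned over. Give every piece tabs on its top and right and pockets on its bottom and left, with different shapes for horizontal and vertical labels. Neighbouring pieces must then face the same way, so the solution is unique up to rotating the board.

The global argument in Theorem 1 cannot be replaced by a check at each vertex, as in Theorem 4. Take any solvable puzzle with $n\ge 2$, distinct tiles and $k\le C\sqrt n$ labels. Form a directed graph on four copies of the label set, one for each of the positions $L,D,R,U$ around a vertex. Include an arc $L\to D$, $D\to R$, $R\to U$ or $U\to L$ whenever some tile shows those two labels at the appropriate corner. The directed 4-cycles are the quadruples of labels that can meet in the middle of a matching 2 by 2 block of copies of the tiles. Each inner vertex of a solution gives such a cycle, and one arc serves at most $k^2$ of these vertices because the tiles are distinct. Destroying all the cycles thus requires deleting at least $(n-1)^2/k^2\ge k^2/(4C^4)$ arcs. The directed removal lemma [AS04] says that if $\eta M^2$ arcs must be deleted from a directed graph on $M$ vertices to destroy its directed 4-cycles, then it has at least $\delta(\eta)M^4$ of them, where $\delta(\eta)>0$. So, for fixed $C$, a constant fraction of all $k^4$ quadruples occur in such blocks. The corner rule allows only $O(k^2)$.

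Two questions remain open. We do not know the best constant in Theorem 1, beyond the bounds 1 and 8. Nor do we know whether a different method could reduce the number of labels in Theorem 4 to $O(\sqrt n)$.
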